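\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{ppn}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{remark}[thm]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cM}{\mathcal M}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\begin{document}

\title[Bounded-Order Distance Statistics and Optimal Matching]{Bounded-Order $U$-Statistics of Inter-Point Distances Are Not Universally Consistent, with a Separation from Optimal Matching}
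\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Many tests for the equality of several distributions on a metric space average a function of the distances among a fixed number $m$ of observations. In this paper we show that no value of $m$ makes such tests universally consistent. We construct a compact metric space which carries, for every $k$, mutually singular probability measures that agree on all intersections of $k$ balls. The case $k=1$ goes back to a classical example of Davies, and we show that no compact space with discrete distances, such as his, works for $k=2$. For every $m$, our space carries an alternative against which every test based on a $U$-statistic of order $m$ in the distances and class labels has power at most its level plus $o(1)$, along a subsequence of sample sizes. This holds uniformly over all nonrandom kernels, under calibration by permutation or by a nonrandom cutoff. In contrast, the multisample crossmatch test is consistent on every separable metric space. The gap also appears in $\R^d$. For each $m$ there are finitely supported alternatives that the crossmatch test detects from a dimension-free sample size onward, while from that size onward the tests of order $m$ are nearly powerless up to $c\sqrt d$ observations for the Euclidean distance, and up to $c2^{d/2}$ for the maximum distance.
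\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $F_1,\ldots,F_K$ be Borel probability measures on a separable metric space $(\cX,\rho)$. The {\it $K$-sample problem} asks for a test of
\begin{equation}\label{eq:H}
H_0:F_1=\cdots=F_K\quad\text{versus}\quad H_1:F_s\neq F_t\ \text{ for some } s\ne t,
\end{equation}
based on independent samples from the $K$ distributions. When the observations are curves, shapes or networks, the distance is often the only structure available. One would then like a test that uses only inter-point distances and is {\it universally consistent}, meaning that its power tends to one against every fixed alternative on every such space.

One family of tests averages a kernel over small subsets of the data. The energy statistic \cite{sr} and the maximum mean discrepancy with a radial kernel \cite{mmd} use pairs. Maa, Pearl and Bartoszy\'nski \cite{maa} justified the use of pairs for square-integrable densities on $\R^d$ and homogeneous, translation-invariant distances, and Betken, Marjanovic and Proksch \cite{bmp} extended their theorem under conditions on the volumes of balls. On a general metric space, the energy distance needs the assumption of strong negative type \cite{lyons}. To relax such assumptions, later methods involve more points. The ball divergence \cite{ball}, the metric distribution function \cite{mdf} and distance profiles \cite{profiles} are all built from the masses of balls. Balls determine a measure on a separable Banach space \cite{pt}. However, Davies \cite{davies} found a compact metric space with two different probability measures that agree on every ball, and these can be taken mutually singular \cite{darst}. See van Delft \cite{vd} for recent work on when balls determine measures.

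A second family of tests builds a graph on the pooled sample. Rosenbaum's crossmatch test \cite{rosen} counts the edges of a minimum-weight perfect matching that join different samples, and is exactly distribution-free. It was extended to $K$ samples by Petrie \cite{petrie} and by Agarwal, Mukherjee, Bhattacharya and Zhang \cite{ambz}. The latter authors prove consistency for densities on $\R^d$, following Arias-Castro and Pelletier \cite{acp}. They also recommend their test for non-Euclidean data, and point to the two-point theorem of \cite{maa} as motivation. But an edge of an optimal matching depends on all the observations. This raises the question of whether such global dependence is needed, or whether a sufficiently rich statistic on a fixed number of points would do as well. There is some reason to expect the latter: we show in Proposition \ref{ppn:discrete} that four points separate all distributions on Davies's space, and on every compact space whose distances accumulate only at zero.

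We prove that no fixed number of points suffices. Theorem \ref{thm:main} gives a compact metric space on which, for every $k$, mutually singular distributions can agree on all intersections of $k$ balls. To our knowledge this was not known for any $k\ge2$. For such distributions, the distances among $k+1$ observations carry no information about the classes they came from. Theorem \ref{thm:power} converts this into a statement about power. Tests based on a $U$-statistic of bounded order are inconsistent, even if the (nonrandom) kernel varies with the sample size and is chosen with full knowledge of the alternative. The crossmatch test, on the other hand, is consistent on every separable metric space (Proposition \ref{ppn:matching}). Theorem \ref{thm:finite} gives a quantitative separation between the two families for certain alternatives in $\R^d$.

The construction passes through a sequence of spaces in which each point is at a small positive distance from itself. This self-distance is halved at each step, with the help of stars in a graph of large girth. Several ingredients have precedents. Refining a space one scale at a time, with corrections of small mass, is the plan of \cite{davies}. Moving mass at small cost by averaging over many directions was suggested by the constructions of Banach spaces without the approximation property \cite{enflo,sz}, and we implement it by the symmetrization of low-degree polynomials \cite{ns}. The power bounds use the Lindeberg method for polynomials, as in \cite{moo}.

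\section{Distributions that agree on intersections of balls}\label{sec:balls}

Write $[K]:=\{1,\ldots,K\}$, and let $B(z,r)$ be the closed ball with center $z$ and radius $r$.

\begin{defn}\label{def:equiv}
Two probability measures $P$ and $Q$ on $\cX$ are {\it $k$-equivalent} if, for all $z_1,\ldots,z_k\in\cX$, the vector $(\rho(X,z_1),\ldots,\rho(X,z_k))$ has the same law under $X\sim P$ and under $X\sim Q$. Equivalently, $P$ and $Q$ agree on every set $B(z_1,r_1)\cap\cdots\cap B(z_k,r_k)$.
\end{defn}

\begin{lem}\label{lem:swap}
Let $n\le k+1$, and let $Z_1,\ldots,Z_n$ be independent, with laws chosen from a family of pairwise $k$-equivalent measures. Then the law of $(\rho(Z_i,Z_j))_{i<j}$ does not depend on the choice.
\end{lem}

\begin{proof}
Given the other points, $Z_i$ enters the array through at most $k$ distances. The laws can therefore be replaced one at a time.
\end{proof}

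\subsection{Non-Identifiability at Every Order}
The following theorem is the main result of the paper. It is proved in Appendix \ref{app:main}.

\begin{thm}\label{thm:main}
There is a compact metric space $\cM$ which carries, for every $k\ge1$, uncountably many Borel probability measures, any two of which are mutually singular and $k$-equivalent.
\end{thm}

Combining the theorem with Lemma \ref{lem:swap} gives the next statement.

\begin{cor}\label{cor:main}
For all $m,K\ge2$, there are mutually singular distributions $F_1,\ldots,F_K$ on $\cM$ such that the joint law of the distances among $m$ independent observations does not depend on the classes from which they are drawn. In particular, every divergence that is determined by these joint laws and vanishes under $H_0$ also vanishes at $(F_1,\ldots,F_K)$.
\end{cor}

\begin{remark}(Functional data)
By the Banach--Mazur theorem, $\cM$ is isometric to a compact subset of $C[0,1]$. Hence Corollary \ref{cor:main} and Theorem \ref{thm:power} below also hold for random curves under the uniform distance. This does not conflict with \cite{pt}, where the centers of the balls range over the whole Banach space.
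\end{remark}

\begin{remark}(Independence)
In Corollary \ref{cor:main}, let $L$ be uniform on $[K]$ and let $X\sim F_L$. Then $L$ is almost surely a function of $X$. Yet among $m$ independent copies of $(X,L)$, the labels are independent of the distances. Thus measures of dependence built from the distances among boundedly many observations, such as the distance covariance \cite{lyons}, cannot characterize independence on all compact metric spaces.
\end{remark}

\subsection{Spaces with Discrete Distances}
The nonzero distances in Davies's space form a geometric sequence. The next proposition shows that no compact space of this kind can give Theorem \ref{thm:main}, even for $k=2$. Note that the integral in \eqref{eq:four} involves only four observations at a time.

\begin{ppn}\label{ppn:discrete}
Suppose that $\cX$ is compact and that its set of distances has no accumulation point other than zero. Let $P,Q$ be probability measures on $\cX$, and let $\mu=P+Q$. If
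\begin{equation}\label{eq:four}
\iint\Big[(P-Q)\big(B(z,r)\cap B(z',r)\big)\Big]^2\,\mathrm d\mu(z)\,\mathrm d\mu(z')=0\quad\text{for all } r>0,
\end{equation}
then $P=Q$.
\end{ppn}

\begin{proof}
For $r>0$, the function $\bm 1\{\rho\le r\}$ is continuous on $\cX\times\cX$. Hence balls of positive radius are clopen, and the clopen sets form an algebra that generates the Borel sets.

Let $U$ be clopen, and take $r$ smaller than the distance from $U$ to its complement. By compactness, $U$ has a finite Borel partition $\{U_i\}$ such that $\bm 1\{\rho\le r\}$ takes a constant value $A_{ij}$ on $U_i\times U_j$. Discard the cells of $\mu$-measure zero, and let $S$ be the diagonal matrix with entries $(P-Q)(U_i)$. Then \eqref{eq:four} gives $ASA=0$, so $AS$ is nilpotent. Since $A_{ii}=1$, we obtain $(P-Q)(U)=\mathrm{tr}(AS)=0$.
\end{proof}

\section{Power of tests of bounded order}\label{sec:power}

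Equality of expectations does not by itself prevent a test from being consistent, so we now study power directly. Let $Z_1,\ldots,Z_N$ be the pooled sample, with class labels $L_1,\ldots,L_N\in[K]$ and class sizes $N_1,\ldots,N_K$.

\begin{defn}
A {\it kernel of order $m$} is a nonrandom measurable function $h:[K]^m\times\R^{\binom m2}\to\R$. The set of all such kernels is denoted by $\cH_m$. The associated statistic is
\begin{equation}\label{eq:T}
T(h):=\sum_{i_1,\ldots,i_m\text{ distinct}}h\Big((L_{i_a})_{a\in[m]},\ \big(\rho(Z_{i_a},Z_{i_b})\big)_{a<b}\Big).
\end{equation}
Its permutation $p$-value $p(h)$ is the fraction of permutations of the labels for which the recomputed statistic is at least $T(h)$.
\end{defn}

Sums over fewer or repeated indices, and weights that depend on the class sizes, can be absorbed into $h$. Thus $V$-statistics are included. The energy statistic and the maximum mean discrepancy with a radial kernel have order 2, and the ball divergence has order 4. For each of these, once any bandwidth is fixed, $h$ stays in a finite-dimensional linear space as the class sizes vary.

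Fix two distributions $P,Q$, an integer $K\ge2$ and a number $\eta\in(0,1/K)$. Let $\PP$ denote sampling with each $F_s\in\{P,Q\}$, and let $\PP_0$ denote the null case $F_1=\cdots=F_K=P$. The {\it excess power} of a class $\cH\subseteq\cH_m$ is
\begin{equation}\label{eq:beta}
\beta_N(\cH):=\sup\ \max\Big\{\big|\PP(T(h)>t)-\PP_0(T(h)>t)\big|,\ \ \PP(p(h)\le\alpha)-\alpha\Big\}.
\end{equation}
The supremum is over $h\in\cH$, $t\in\R$, $\alpha\in(0,1)$, all choices $F_s\in\{P,Q\}$, and all class sizes $N_s\ge\eta N$ with sum $N$. A level $\alpha$ test that rejects for large $T(h)$, with $h\in\cH$, has power at most $\alpha+\beta_N(\cH)$. This is so whether it is calibrated by permutation or by a nonrandom cutoff.

\begin{thm}\label{thm:power}
The space $\cM$ in Theorem \ref{thm:main} can be chosen with the following property. For every $m\ge2$ there are mutually singular distributions $P,Q$ on $\cM$ and even integers $n_j\to\infty$ such that, for all $K$ and $\eta$:
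\begin{itemize}
\item[(a)] $\beta_N(\cH)\to0$ as $N\to\infty$, for every finite-dimensional linear space $\cH\subset\cH_m$ of bounded kernels;
\item[(b)] $\beta_{n_j}(\cH_m)\to0$ as $j\to\infty$.
\end{itemize}
\end{thm}

The proof is in Appendix \ref{app:power}. Part (b) puts no regularity or moment condition on the kernel. It covers, for instance, every nonrandom sequence of bandwidths.

\section{Comparison with optimal matching}\label{sec:matching}

Let $N$ be even, and choose a perfect matching of the pooled sample with minimum total length, breaking ties uniformly at random. For $s<t$, let $a_{st}$ be the number of its edges that join class $s$ to class $t$, and let $\bm A_N=(a_{st})_{s<t}$. By \cite{ambz}, the null law of $\bm A_N$ depends only on the class sizes, and satisfies
\begin{equation}\label{eq:null}
\E_{H_0}a_{st}=\frac{N_sN_t}{N-1},\qquad \Var_{H_0}(a_{st})=O(N).
\end{equation}
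The {\it multisample Mahalanobis crossmatch} (MMCM) test of \cite{ambz} rejects when
\[
S_{K,N}:=(\bm A_N-\E_{H_0}\bm A_N)^\top\Cov_{H_0}^{-1}(\bm A_N)(\bm A_N-\E_{H_0}\bm A_N)
\]
exceeds the $(1-\alpha)$-quantile of the chi-squared law with $\binom K2$ degrees of freedom. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:Slower}
S_{K,N}\ge(a_{st}-\E_{H_0}a_{st})^2/\Var_{H_0}(a_{st})\quad\text{for all } s<t.
\end{equation}

\subsection{Consistency}
The argument of \cite{acp} for densities on $\R^d$ extends to arbitrary distributions on separable spaces. We give the short proof in Appendix \ref{app:consistency}, since it supplies the other half of the separation.

\begin{ppn}\label{ppn:matching}
Let $F_1,\ldots,F_K$ be Borel probability measures on a separable metric space, and suppose that $N_s/N\to p_s>0$. Put $\phi=\sum_sp_sF_s$ and $w_s=p_s\,\mathrm dF_s/\mathrm d\phi$. Then $a_{st}/N\to\int w_sw_t\,\mathrm d\phi$ in probability. Consequently, the MMCM test is consistent against every alternative in \eqref{eq:H}.
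\end{ppn}

For the distributions of Theorem \ref{thm:power}, the proportion of matched pairs that join a $P$-sample to a $Q$-sample therefore tends to zero.

\begin{remark}(Growing order)
The obstruction in Theorem \ref{thm:power} is exactly the boundedness of the order. Let $m_N=o(N)$ be even and tend to infinity arbitrarily slowly. Average $m_N^{-1}\sum_{s<t}a_{st}$ over the tie-breaking and over all subsamples of size $m_N$ with prescribed class sizes, in limiting proportions $p_s$. This is a statistic of order $m_N$. Its null mean is known, and its null variance is $O(1/m_N)$ by \eqref{eq:null} and Jensen's inequality. Chebyshev's inequality gives a level $\alpha$ cutoff, and Proposition \ref{ppn:matching} shows that rejecting for small values is universally consistent.
\end{remark}

\subsection{Separation in Finite Dimensions}
The space $\cM$ is obtained from infinitely many refinement steps. A single step already has a consequence for multivariate data, proved in Appendix \ref{app:finite}.

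\begin{thm}\label{thm:finite}
Fix $m,K\ge2$, $\eta\in(0,1/K)$ and $\alpha,\ve\in(0,1)$. Equip $\R^d$ with the Euclidean or the maximum distance. There are positive constants $N_0,d_0,c$, not depending on $d$, such that for every $d\ge d_0$ there are finitely supported distributions $P,Q$ on $\R^d$ with the following properties.
\begin{itemize}
\item[(a)] For all even $N\ge N_0$ and all class sizes $N_s\ge\eta N$, the MMCM test has power at least $1-\ve$ against $F_1=P$, $F_2=\cdots=F_K=Q$.
\item[(b)] $\beta_N(\cH_m)\le\ve$ for $N_0\le N\le c\sqrt d$ in the Euclidean case, and for $N_0\le N\le c2^{d/2}$ in the case of the maximum distance.
\end{itemize}
\end{thm}

\section{Discussion}

Identifiability results for the energy distance and for statistics built from balls all place conditions on the sample space. Theorem \ref{thm:main} shows that some condition is unavoidable for every divergence of finite order, even on compact spaces. It also shows that the consistency of optimal matching on general spaces cannot be explained by any theorem of the type in \cite{maa}, however many points that theorem involves.

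Our alternatives are constructed for the purpose, and the results do not say which test is more powerful on typical data. Theorem \ref{thm:power} does not cover kernels selected from the data, or maxima over a growing family of kernels. We do not know whether its part (b) can hold along the full sequence of sample sizes. It would also be useful to decide whether a finite order suffices in the spaces $L^q$ with $2<q<\infty$, and whether the range $c\sqrt d$ in Theorem \ref{thm:finite} can be enlarged.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Fix $k\ge1$ and put $D=k+1$. For a signed measure $\sigma$, write $\sigma=\sigma^+-\sigma^-$ for its Jordan decomposition, $|\sigma|=\sigma^++\sigma^-$, and $\|\sigma\|$ for the total mass of $|\sigma|$. The image of $\sigma$ under a map $\pi$ is $\pi_\#\sigma$.

Section \ref{app:cubes} introduces signed measures that $k$ distances cannot detect. These are easy to find when points have positive self-distance. Sections \ref{app:stars} and \ref{app:halving} show how to halve the self-distance while barely increasing the norm of the measure. Section \ref{app:limit} passes to the limit.

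\subsection{Tame Cubes}\label{app:cubes}

\begin{defn}
A {\it space of resolution $r>0$} is a compact metrizable space $Y$ with a continuous symmetric function $\rho:Y\times Y\to[r,\infty)$ that satisfies the triangle inequality and has $\rho(y,y)=r$ for all $y$.

A continuous map $\gamma:[0,1]^D\to Y$ is a {\it tame cube} if, for every $z\in Y$, the function $t\mapsto\rho(\gamma(t),z)$ depends on at most one coordinate of $t$. The coordinate may vary with $z$.
\end{defn}

For any map $\gamma$ on $[0,1]^D$, the points $\gamma(\omega)$ with $\omega\in\{0,1\}^D$ are its {\it corners}, and we put
\[
[\gamma]:=\sum_{\omega\in\{0,1\}^D}(-1)^{\omega_1+\cdots+\omega_D}\,\delta_{\gamma(\omega)}.
\]
Let $\cN(Y)$ be the linear span of the measures $[\gamma]$, over all tame cubes $\gamma$. Its elements are finitely supported and have total mass zero. We also use the continuous pseudometric
\[
\rho^*(y,y'):=\sup_{z\in Y}|\rho(y,z)-\rho(y',z)|.
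\]

\begin{lem}\label{lem:cubes}
Let $\sigma\in\cN(Y)$.
\begin{itemize}
\item[(a)] $\int f(\rho(y,z_1),\ldots,\rho(y,z_k))\,\mathrm d\sigma(y)=0$ for all $z_1,\ldots,z_k\in Y$ and all $f:\R^k\to\R$.
\item[(b)] For every $\xi>0$, $\sigma$ is a finite linear combination of measures $[\gamma]$, where each $\gamma$ is a tame cube whose image has $\rho^*$-diameter at most $\xi$.
\end{itemize}
\end{lem}

\begin{proof}
On a tame cube, the integrand in (a) depends on at most $k$ of the $k+1$ coordinates. The alternating sum over an unused coordinate vanishes.

For (b), divide $[0,1]^D$ into $n^D$ equal subcubes. The restriction of a tame cube $\gamma$ to a subcube, rescaled to $[0,1]^D$, is tame. The identity $\delta_0-\delta_1=\sum_{i=0}^{n-1}(\delta_{i/n}-\delta_{(i+1)/n})$, used in each coordinate, shows that the measures of these restrictions add up to $[\gamma]$. Now take $n$ large and use uniform continuity.
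\end{proof}

\subsection{Stars in Graphs of Large Girth}\label{app:stars}

Let $G$ be a finite graph of girth at least 30. Regard its edges as segments of length one, and let $\dist$ be the path distance, which is infinite between components. Let $E(v)$ be the set of edges at a vertex $v$. For $t\in[0,1]^{E(v)}$, the {\it star} $x(v,t)$ is the subset of $G$ that consists of $v$ and the initial segment of length $t_e$ of each edge $e\in E(v)$.

Let $S_v$ be the set of stars at $v$, and let $S=\bigcup_vS_v$. With the Hausdorff topology, $S$ is compact. Stars are subsets of $G$, so a closed edge $vw$ is a single element of $S$, which belongs to both $S_v$ and $S_w$. Define the continuous function
\[
\kappa(x,x'):=\min\Big\{3,\ \min_{a\in x,\ a'\in x'}\dist(a,a')\Big\},\qquad x,x'\in S.
\]
Since a star has diameter at most 2,
\begin{equation}\label{eq:kappa}
\kappa(x_1,x_3)\le\kappa(x_1,x_2)+\kappa(x_2,x_3)+2.
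\end{equation}

\begin{lem}\label{lem:oneleg}
For every vertex $v$ and every $z\in S$, the function $t\mapsto\kappa(x(v,t),z)$ depends on at most one coordinate of $t$.
\end{lem}

\begin{proof}
The function is identically 0 if $v\in z$, and identically 3 if $\dist(v,z)\ge4$. In the remaining case, $z$ lies in the ball of radius 7 about $v$. By the girth assumption, this ball is an isometrically embedded tree. The set $z$ is connected and avoids $v$, so it lies in the branch of this tree that begins with a single edge $e\in E(v)$. Every path in the tree from another leg of $x(v,t)$ to $z$ passes through $v$. Hence only $t_e$ matters.
\end{proof}

A {\it face at $v$} is a map $[0,1]^D\to S_v$ obtained from $t\mapsto x(v,t)$ by freezing all but $D$ coordinates at values in $\{0,1\}$. The next lemma shows that combinations of faces can move a unit of mass from one large set of vertices to another, leaving almost nothing elsewhere.

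\begin{lem}\label{lem:transport}
Let $H$ be a finite simple graph, and let $\ve>0$. There are a finite graph $G$ of girth at least 30 and an adjacency-preserving map from the vertices of $G$ onto those of $H$, with the following properties. Let $u_a$ be the uniform distribution on the one-point stars $\{v\}$ with $v$ above the vertex $a$ of $H$.
\begin{itemize}
\item[(a)] $(u_a\otimes u_b)\{\kappa<3\}\le\ve$ for all vertices $a,b$ of $H$, including $a=b$.
\item[(b)] For every edge $ab$ of $H$ there is a linear combination $\theta_{ab}$ of measures $[\gamma]$, where each $\gamma$ is a face at a vertex above $a$ or $b$, such that $\|\theta_{ab}-(u_a-u_b)\|\le\ve$.
\end{itemize}
\end{lem}

\begin{proof}
By Lagrange interpolation, there are $c_0,\ldots,c_k$ with $\sum_ic_if(i/k)=f'(0)$ for all polynomials $f$ of degree at most $k$. Choose an integer $q\ge D$ with $2\sum_i|c_i|\le\ve q$. On $\{0,1\}^q$, with unit vectors $\bm e_1,\ldots,\bm e_q$, define
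\[
\nu:=\frac1q\sum_{i=0}^kc_i\,\mathrm{Ber}(i/k)^{\otimes q},\qquad
\zeta:=\frac1q\sum_{l=1}^q\delta_{\bm e_l}-\delta_{\bm 0}-\nu.
\]
Then $\|\nu\|\le\ve/2$. Consider a monomial $\prod_{l\in I}t_l$ with $|I|\le k$. Its integral under $\nu$ is $q^{-1}\bm 1\{|I|=1\}$, and so is its integral under $q^{-1}\sum_l\delta_{\bm e_l}-\delta_{\bm 0}$. Thus $\zeta$ annihilates all polynomials of degree at most $k$.

If a function on $\{0,1\}^q$ has zero alternating sum on every $D$-dimensional face, then all its mixed differences of order at least $D$ vanish. It is therefore a polynomial of degree at most $k$, and is annihilated by $\zeta$. By linear duality, $\zeta$ is a linear combination of the alternating measures of the $D$-dimensional faces.

Next we construct $G$. Replace each edge of $H$ by $q$ parallel edges, oriented arbitrarily. Free groups are residually finite. Hence there are a finite group $\Gamma$ and elements $g_e\in\Gamma$, one for each of these edges, such that no nonempty reduced word of length less than 30 in the $g_e^{\pm1}$ equals the identity. Taking a direct product with a cyclic group, we may make $|\Gamma|$ as large as we wish.

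The vertices of $G$ are the pairs $(a,g)$, with $a$ a vertex of $H$ and $g\in\Gamma$. For each edge $e$ from $a$ to $b$ and each $g$, join $(a,g)$ to $(b,gg_e)$. Every vertex above $a$ meets exactly one lift of each edge at $a$. Thus a cycle in $G$ spells a reduced word equal to the identity, and $G$ has girth at least 30. The maximum degree of $G$ does not depend on $\Gamma$, so (a) holds once $|\Gamma|$ is large.

For (b), let $u_{ab}$ be the uniform distribution on the $q|\Gamma|$ closed edges of $G$ above $ab$, viewed as stars. Each vertex $v$ above $a$ meets $q$ of these edges. Push $\zeta$ forward by $t\mapsto x(v,t)$, using these $q$ coordinates and setting the others to zero, and then average over $v$. The result is
\[
u_{ab}-u_a-\nu_a,\qquad\text{with }\|\nu_a\|\le\ve/2,
\]
and it is a combination of faces at vertices above $a$. In the same way, $u_{ab}-u_b-\nu_b$ is a combination of faces at vertices above $b$, with $\|\nu_b\|\le\ve/2$. Their difference $\theta_{ab}:=u_a-u_b+\nu_a-\nu_b$ has the required properties.
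\end{proof}

\subsection{Halving the Resolution}\label{app:halving}

\begin{ppn}\label{ppn:halving}
Let $(Y,\rho)$ have resolution $r$, let $0\neq\sigma\in\cN(Y)$, and let $\ve>0$. There are a space $(Y',\rho')$ of resolution $r/2$, a continuous map $\pi:Y'\to Y$, a measure $\sigma'\in\cN(Y')$, a finite set $V'\subset Y'$, and probability measures $\mu_p$ on $V'\cap\pi^{-1}(p)$ for $p$ in the support of $\sigma$, such that:
\begin{itemize}
\item[(i)] $\rho(\pi y,\pi y')-r/2\le\rho'(y,y')\le\rho(\pi y,\pi y')$ for all $y,y'\in Y'$;
\item[(ii)] $\pi_\#\sigma'=\sigma$ and $\big\|\sigma'-\sum_p\sigma(\{p\})\mu_p\big\|\le\ve$;
\item[(iii)] $\rho'(y,y')>r/2$ for distinct $y,y'\in V'$;
\item[(iv)] $(\mu_p\otimes\mu_{p'})\{\rho'\ne\rho(p,p')\}\le\ve$ for all $p,p'$ in the support of $\sigma$.
\end{itemize}
\end{ppn}

\begin{proof}
Put $\lambda=r/6$. By Lemma \ref{lem:cubes}(b), write $\sigma=\sum_{\gamma\in\mathcal C}\alpha_\gamma[\gamma]$, where $\mathcal C$ is a finite set of tame cubes of $\rho^*$-diameter at most $\lambda/5$. Let $\mathcal P$ be the set of their corners. Let $H$ be the bipartite graph on $\mathcal P\sqcup\mathcal C$ that joins each cube to its corners. Apply Lemma \ref{lem:transport} to $H$, with
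\[
\ve':=\frac{\ve}{1+2^D\sum_\gamma|\alpha_\gamma|}
\]
in place of $\ve$.

For a vertex $v$ of $G$, let $Y_v=\{p\}$ if $v$ lies above $p\in\mathcal P$, and let $Y_v$ be the image of $\gamma$ if $v$ lies above $\gamma\in\mathcal C$. Each $Y_v$ has $\rho^*$-diameter at most $\lambda/5$, and $Y_v\cap Y_w\ne\emptyset$ whenever $v$ and $w$ are adjacent. Define
\begin{equation}\label{eq:newspace}
Y':=\bigcup_v\,Y_v\times S_v\ \subset Y\times S,\qquad
\rho'\big((y,x),(y',x')\big):=\rho(y,y')-3\lambda+\lambda\kappa(x,x'),
\end{equation}
and let $\pi$ be the first projection. Then $Y'$ is compact. The function $\rho'$ is continuous and symmetric, is at least $r/2$, and equals $r/2$ on the diagonal. Property (i) holds because $0\le\kappa\le3$.

\smallskip
{\it The triangle inequality.} Take points $(y_i,x_i)\in Y_{v_i}\times S_{v_i}$ for $i=1,2,3$, and write $\rho_{ij}=\rho(y_i,y_j)$ and $\kappa_{ij}=\kappa(x_i,x_j)$. We must show that
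\begin{equation}\label{eq:triangle}
\rho_{13}+\lambda\kappa_{13}\le\rho_{12}+\rho_{23}-3\lambda+\lambda(\kappa_{12}+\kappa_{23}).
\end{equation}
If $\kappa_{12}=\kappa_{23}=3$, this follows from the triangle inequality for $\rho$ and from $\kappa_{13}\le3$.

Otherwise we may assume by symmetry that $\kappa_{12}<3$. Then $\dist(v_1,v_2)<5$. So $y_1$ and $y_2$ are linked by a chain of at most five sets $Y_v$, in which consecutive sets intersect. Hence $\rho^*(y_1,y_2)\le\lambda$, which gives $\rho_{13}\le\rho_{23}+\lambda$. Together with \eqref{eq:kappa}, this yields
\[
\rho_{13}+\lambda\kappa_{13}\le\rho_{23}+3\lambda+\lambda(\kappa_{12}+\kappa_{23}).
\]
Since $\rho_{12}\ge r=6\lambda$, inequality \eqref{eq:triangle} follows.

\smallskip
{\it The measure.} There are two kinds of tame cubes in $Y'$ that we shall use.
\begin{itemize}
\item If $v$ lies above $\gamma\in\mathcal C$, then $t\mapsto(\gamma(t),\{v\})$ takes values in $Y'$. It is tame because $\gamma$ is tame and the second component is constant.
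\item If $p$ is a corner of $\gamma$, and $\varphi$ is a face at a vertex $v$ above $p$ or above $\gamma$, then $p\in Y_v$. So $t\mapsto(p,\varphi(t))$ takes values in $Y'$. It is tame by Lemma \ref{lem:oneleg}.
\end{itemize}
Thus $[\gamma]\otimes u_\gamma$ and $\delta_p\otimes\theta_{p\gamma}$ belong to $\cN(Y')$, and so does
\[
\sigma':=\sum_{\gamma\in\mathcal C}\alpha_\gamma\Big([\gamma]\otimes u_\gamma+\sum_{p\text{ corner of }\gamma}[\gamma](\{p\})\ \delta_p\otimes\theta_{p\gamma}\Big).
\]
Each $\theta_{p\gamma}$ has total mass zero, so $\pi_\#\sigma'=\sigma$. Replacing every $\theta_{p\gamma}$ by $u_p-u_\gamma$ changes $\sigma'$ by at most $2^D\ve'\sum_\gamma|\alpha_\gamma|\le\ve$ in norm. After this replacement the terms with $u_\gamma$ cancel, and what remains is $\sum_p\sigma(\{p\})\,\delta_p\otimes u_p$. This proves (ii), with
\[
\mu_p:=\delta_p\otimes u_p,\qquad V':=\{(p,\{v\}):p\in\mathcal P,\ v\text{ above }p\}.
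\]
Distinct points of $V'$ involve distinct vertices $v$, so $\kappa\ge1$ between them, which gives (iii). Finally, $\rho'$ equals $\rho$ whenever $\kappa=3$, so (iv) follows from Lemma \ref{lem:transport}(a).
\end{proof}

\subsection{Passing to the Limit}\label{app:limit}

Start with $Y_0=[0,1]^D$ and $\rho_0\equiv1$. The identity map is a tame cube, and $\sigma_0:=2^{-k}[\mathrm{id}]$ has norm 2. Given $(Y_j,\rho_j,\sigma_j)$, choose any $\ve_j>0$ subject to
\begin{equation}\label{eq:eps}
\ve_0\le\tfrac12,\qquad\ve_j\le\tfrac12\ve_{j-1}\quad(j\ge1).
\end{equation}
Apply Proposition \ref{ppn:halving} with $\ve_j$ to obtain $(Y_{j+1},\rho_{j+1},\sigma_{j+1})$ and the finite set $V_{j+1}$. The space $Y_j$ has resolution $r_j=2^{-j}$, and (ii) gives $\|\sigma_j\|\le\|\sigma_{j+1}\|\le\|\sigma_j\|+\ve_j$. Put
\[
P_j:=2\sigma_j^+/\|\sigma_j\|,\qquad Q_j:=2\sigma_j^-/\|\sigma_j\|.
\]
These probability measures have finite, disjoint supports. By Lemma \ref{lem:cubes}(a), they are $k$-equivalent for $\rho_j$. (Definition \ref{def:equiv} and Lemma \ref{lem:swap} apply to any symmetric measurable function $\rho$.)

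\begin{ppn}\label{ppn:limit}
For every choice of the $\ve_j$ satisfying \eqref{eq:eps}, there are a compact metric space $\cM_k$ of diameter at most 1 and mutually singular, $k$-equivalent distributions $P,Q$ on it, with the following property. Consider $N$ independent points, each with law $P$ or $Q$. For every $j$, the law of their array of pairwise distances is within $22N^2\ve_j$, in total variation, of the corresponding law for $(\rho_j,P_j,Q_j)$.
\end{ppn}

\begin{proof}
Let $Y_\infty\subset\prod_jY_j$ be the compact set of sequences $y=(y_j)$ with $\pi y_{j+1}=y_j$ for all $j$, and let $\pi_j$ be the $j$-th coordinate map. Lift $\sigma_n$ to $\prod_jY_j$, using the projections for the coordinates below $n$ and fixed points for those above $n$. The lifts have norm at most 3, so they have a weak-$*$ limit point $\sigma$. It is supported on $Y_\infty$, has total mass zero, and satisfies
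\begin{equation}\label{eq:norms}
(\pi_j)_\#\sigma=\sigma_j,\qquad2\le\|\sigma_j\|\le\|\sigma\|\le\|\sigma_j\|+2\ve_j,\qquad\|\sigma\|\le3.
\end{equation}

Regard each $\rho_j$ as a function on $Y_\infty\times Y_\infty$. By (i), $\rho_j$ decreases and $\rho_j-r_j$ increases with $j$. They therefore converge uniformly to a continuous pseudometric $\rho_\infty$, with
\begin{equation}\label{eq:sandwich}
\rho_j-r_j\le\rho_\infty\le\rho_j\le1.
\end{equation}
Let $\cM_k$ be the metric quotient of $(Y_\infty,\rho_\infty)$. It is compact, being a continuous image of $Y_\infty$. Let $P$ and $Q$ be the images in $\cM_k$ of $\tilde P:=2\sigma^+/\|\sigma\|$ and $\tilde Q:=2\sigma^-/\|\sigma\|$.

\smallskip
{\it Equivalence.} Let $f$ be continuous and $z_1,\ldots,z_k\in Y_\infty$. By uniform convergence, \eqref{eq:norms} and Lemma \ref{lem:cubes}(a),
\[
\int f\big((\rho_\infty(y,z_i))_{i\le k}\big)\,\mathrm d\sigma(y)=\lim_{j\to\infty}\int f\big((\rho_j(y,\pi_jz_i))_{i\le k}\big)\,\mathrm d\sigma_j(y)=0.
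\]
Hence $P$ and $Q$ are $k$-equivalent.

\smallskip
{\it Singularity.} Minimality of the Jordan decomposition gives $(\pi_j)_\#\sigma^\pm\ge\sigma_j^\pm$. By \eqref{eq:norms}, it follows that $\|(\pi_j)_\#|\sigma|-|\sigma_j|\|\le2\ve_j$. Let $\chi_j:=\sum_p|\sigma_j(\{p\})|\mu_p$, a measure on $V_{j+1}$. The $\mu_p$ have disjoint supports, so (ii) gives $\||\sigma_{j+1}|-\chi_j\|\le\ve_j$. Therefore
\begin{equation}\label{eq:bulk}
\big\|(\pi_{j+1})_\#|\sigma|-\chi_j\big\|\le\ve_j+2\ve_{j+1}\le2\ve_j.
\end{equation}
By the Borel--Cantelli lemma, $|\sigma|$ is concentrated on the set $\Omega$ of sequences with $y_j\in V_j$ for all large $j$. Two distinct sequences in $\Omega$ differ in all large coordinates. By (iii) and \eqref{eq:sandwich}, their $\rho_\infty$-distance is positive. Thus the quotient map is injective on $\Omega$.

By inner regularity, $\sigma^+$ and $\sigma^-$ are concentrated on disjoint $\sigma$-compact subsets of $\Omega$. The images of these subsets are disjoint Borel sets, so $P$ and $Q$ are mutually singular.

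\smallskip
{\it Approximation.} By (iv), \eqref{eq:norms} and \eqref{eq:bulk},
\[
(|\sigma|\otimes|\sigma|)\{\rho_{j+1}\ne\rho_j\}\le9\ve_j+12\ve_j=21\ve_j.
\]
Summing over the later stages gives $(|\sigma|\otimes|\sigma|)\{\rho_\infty\ne\rho_j\}\le42\ve_j$. Now $\tilde P,\tilde Q\le|\sigma|$. So for $N$ independent points with these laws, the $\rho_\infty$-array and the $\rho_j$-array coincide except with probability $21N^2\ve_j$. Moreover, $(\pi_j)_\#\tilde P\ge(1-\ve_j)P_j$ and $(\pi_j)_\#\tilde Q\ge(1-\ve_j)Q_j$. Replacing these marginals by $P_j$ and $Q_j$ costs at most another $N\ve_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For each $l\ge1$, let $(\cM_l,\rho^{(l)},P^{(l)},Q^{(l)})$ be given by Proposition \ref{ppn:limit} with $l$ in place of $k$. Let $\cM=\prod_l\cM_l$, with the metric $\rho=\sup_l2^{-l}\rho^{(l)}$. This space is compact.

Given $k$, consider the product measures $\bigotimes_lR_l$, where $R_l=P^{(l)}$ for $l<k$ and $R_l\in\{P^{(l)},Q^{(l)}\}$ for $l\ge k$. There are uncountably many of them, and any two have a pair of mutually singular factors. For $k$ fixed centers, the vectors of $k$ distances in the different factors are independent, and their laws do not depend on the choice of the $R_l$. The distances in $\cM$ are functions of these vectors, so the product measures are $k$-equivalent.
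\end{proof}

\section{Proof of Theorem \ref{thm:power}}\label{app:power}

\subsection{An Invariance Principle}
In this subsection, $\rho$ is any symmetric measurable function on a measurable space, and $P,Q$ are $4m$-equivalent for $\rho$. Under $\PP$, the points $Z_i$ are independent, each with law $P$ or $Q$. Under $\PP_0$, they are i.i.d.\ with law $P$.

\begin{lem}\label{lem:invariance}
Fix integers $J,B$, a number $\eta>0$, and a finite-dimensional space $\cH$ of bounded kernels of order $m$ with labels in $[J]$. As $N\to\infty$, the total variation distance between the laws of
\[
\big(\bm 1\{T(h_b)>t_b\}\big)_{b\in[B]}
\]
under $\PP$ and under $\PP_0$ tends to zero. The convergence is uniform over $h_b\in\cH$, $t_b\in\R$, the assignment of $P$ and $Q$ to the points, and all nonrandom labelings that use each label at least $\eta N$ times.
\end{lem}

\begin{proof}
It suffices to show that every sequence of such choices has a subsequence along which the distance tends to zero. By Lemma \ref{lem:swap}, $T(h_b)$ has the same mean and variance under $\PP$ and $\PP_0$. A statistic of variance zero equals the same constant under both laws, and can be discarded. Let $W=(W_b)$ be the vector of the remaining statistics, standardized to have mean zero and variance one. Constants $C$ below do not depend on $N$.

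\smallskip
{\it Step 1: each point has a small influence.} Under $\PP_0$, the Hoeffding decomposition reads
\begin{equation}\label{eq:hoeffding}
W_b=\sum_{I\subset[N],\ 1\le|I|\le m}N^{-|I|/2}g_I(Z_I),
\end{equation}
where $g_I$ integrates to zero in each argument. List the arguments in order of increasing label. For given $N$ and $b$, the function $g_I$ then depends on $I$ only through its list of labels. It lies in a finite-dimensional space of bounded functions that does not depend on $N$, spanned by the Hoeffding projections of the kernels in $\cH$.

For large $N$, each list of $l$ labels occurs for at least $N^l/C$ sets $I$. Orthogonality and $\Var(W_b)=1$ thus give $\|g_I\|_2\le C$. Equivalence of norms in finite dimensions gives $|g_I|\le C$, $\PP_0$-almost surely.

Let $\bar W^i$ be the integral of $W$ over its $i$-th argument with respect to $P$, and let $\Delta^i=W-\bar W^i$. Under $\PP_0$, the coordinate $\Delta^i_b$ is the part of \eqref{eq:hoeffding} with $i\in I$. In its fourth moment, a quadruple $I_1,\ldots,I_4$ contributes only if each index in the union occurs at least twice. Such a quadruple involves at most $\frac12\sum_a(|I_a|-1)$ indices other than $i$, and has weight $N^{-\frac12\sum_a|I_a|}$. Hence
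\begin{equation}\label{eq:influence}
\E|\Delta^i|^4\le CN^{-2}
\end{equation}
under $\PP_0$. On the other hand, expanding by \eqref{eq:T} writes this fourth moment as a linear combination of expectations that each involve at most $4m$ independent points. By Lemma \ref{lem:swap}, \eqref{eq:influence} holds for every assignment of $P$ and $Q$.

\smallskip
{\it Step 2: replacement.} Fix all points other than $Z_i$. The entries of $\Delta^i$ and of $\Delta^i(\Delta^i)^\top$ are sums of functions of at most $2m$ distances from $Z_i$. Their conditional means are therefore the same for $Z_i\sim P$ and for $Z_i\sim Q$.

Let $\psi$ be smooth and compactly supported. Replace $Q$ by $P$ one point at a time, expanding $\psi$ to second order about $\bar W^i$ at the $i$-th step. Only the third-order remainders survive, and \eqref{eq:influence} gives
\begin{equation}\label{eq:lindeberg}
|\E\psi(W)-\E_0\psi(W)|\le C_\psi N\cdot N^{-3/2}\to0.
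\end{equation}

\smallskip
{\it Step 3: the limit has no atoms.} Pass to a subsequence along which the label proportions converge, the finitely many functions $g_I$ converge in $L^2$, and the standardized thresholds converge in $[-\infty,\infty]$. By tightness, we may also assume that $W$ converges in law under $\PP_0$ to some $W^\infty$. By \eqref{eq:lindeberg}, $W$ has the same limit under $\PP$. It remains to show that each $W_b^\infty$ has no atoms.

Fix $\xi\in(0,\frac12)$ and work under $\PP_0$. Write \eqref{eq:hoeffding} as a sum over ordered tuples of distinct indices. Approximate the limit of each $g_I$ in $L^2$ by a finite sum of products of bounded centered functions of one point. This gives a statistic $\tilde W$ with $\limsup\|W_b-\tilde W\|_2\le\xi^2$.

By inclusion--exclusion over coinciding indices, $\tilde W$ is a fixed polynomial of degree at most $m$ in sums of the form
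\[
N^{-l/2}\sum_{i:L_i=a}f_1(Z_i)\cdots f_l(Z_i),
\]
with $f_1,\ldots,f_l$ bounded and centered. These sums are jointly asymptotically Gaussian for $l=1$, and converge to constants for $l\ge2$. So $\tilde W$ converges in law to a polynomial $\Pi$ of degree at most $m$ in Gaussian variables. The counting in Step 1 shows that $\tilde W$ has bounded fourth moments, so $\Var(\Pi)\ge(1-\xi^2)^2\ge\frac12$.

The Carbery--Wright inequality \cite{cw} states that a nonzero polynomial $\Pi'$ of degree at most $m$ in Gaussian variables satisfies $\PP(|\Pi'|\le u\|\Pi'\|_2)\le Cm\,u^{1/m}$ for all $u>0$. Apply it to $\Pi-t$, and apply Chebyshev's inequality to $W_b-\tilde W$. For every $t\in\R$, we obtain
\[
\PP(|W_b^\infty-t|<\xi)\le\PP(|\Pi-t|\le2\xi)+\xi^2\le C_m\xi^{1/m}+\xi^2.
\]
Letting $\xi\to0$ completes the proof.
\end{proof}

\begin{lem}\label{lem:beta}
For all $K$ and $\eta$, and every finite-dimensional space $\cH\subset\cH_m$ of bounded kernels, $\beta_N(\cH)\to0$.
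\end{lem}

\begin{proof}
The first term in \eqref{eq:beta} is covered by Lemma \ref{lem:invariance} with $B=1$. For the second term, fix $B$ and draw independent uniform permutations $\tau_1,\ldots,\tau_B$ of $[N]$. Let $T^b$ be the statistic $T(h)$ recomputed with the labels $L_{\tau_b(i)}$, and put
\[
\hat p:=\frac{1+\#\{b:T^b\ge T(h)\}}{B+1}.
\]
Give the point $i$ the refined label $(L_i,L_{\tau_1(i)},\ldots,L_{\tau_B(i)})\in[K]^{B+1}$. With probability tending to one, each refined label is used at least $\frac12\eta^{B+1}N$ times.

Given the permutations, each difference $T(h)-T^b$ has the form \eqref{eq:T} for the refined labels, with a kernel in a fixed finite-dimensional space. Also, $\hat p$ is a function of the indicators $\bm 1\{T(h)-T^b>0\}$. By Lemma \ref{lem:invariance} and exchangeability under $\PP_0$,
\[
\PP(\hat p\le u)\le\PP_0(\hat p\le u)+o(1)\le u+o(1),
\]
uniformly in $u\geq 0$ and in the choices in \eqref{eq:beta}.

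Given the data, the count in $\hat p$ is binomial with success probability $p(h)$. Hence $\E|\hat p-p(h)|\le2B^{-1/2}$, and Markov's inequality gives
\[
\PP(p(h)\le\alpha)\le\PP(\hat p\le\alpha+B^{-1/4})+2B^{-1/4}\le\alpha+3B^{-1/4}+o(1).
\]
Let $N\to\infty$ and then $B\to\infty$.
\end{proof}

\subsection{Choosing the Sample Sizes}
We now specify the numbers $\ve_j$ in the construction of $\cM_k$, for $k=4m$. Suppose that stage $j\ge1$ has been built. The function $\rho_j$ takes finitely many values on the supports of $P_j$ and $Q_j$. Restricted to these values, $\cH_m$ is a finite-dimensional space of bounded kernels. Hence Lemma \ref{lem:beta} applies to the whole of $\cH_m$ in the model $(\rho_j,P_j,Q_j)$.

Choose an even $n_j\ge j$ such that, in this model, $\beta_{n_j}(\cH_m)\le1/j$ for all $2\le K\le j$, with $\eta=1/(j+1)$. Then choose $\ve_j\le n_j^{-3}$, subject to \eqref{eq:eps}, and build stage $j+1$.

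Let $P,Q$ be the resulting distributions from Proposition \ref{ppn:limit}. Part (a) of the theorem is Lemma \ref{lem:beta}. For part (b), note that all the events in \eqref{eq:beta} are determined by the array of distances. For fixed $K$ and $\eta$ and all large $j$, Proposition \ref{ppn:limit} therefore gives
\[
\beta_{n_j}(\cH_m)\le\frac1j+44n_j^2\ve_j\le\frac{45}{j}.
\]
Finally, place $\cM_k$ inside $\cM$ by fixing all the other coordinates. This multiplies its distances by $2^{-k}$, which affects neither assertion. \qed

\section{Proofs from Section \ref{sec:matching}}

\subsection{Proof of Proposition \ref{ppn:matching}}\label{app:consistency}
As in \cite{ambz}, we first make the labels independent. Let $(Z_i,L_i)$ be i.i.d., with $\PP(L_i=s)=p_s$ and $Z_i\sim F_s$ given $L_i=s$. Conditionally on the label counts being $N_1,\ldots,N_K$, this is the original sample in random order. The conditioning event has probability $e^{-o(N)}$. It therefore suffices to show that deviations have exponentially small probability in the i.i.d.\ model.

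Fix $s<t$ and $\ve>0$. Choose a Lipschitz function $g:\cX\to[0,1]$ with $\int|g-w_t|\,\mathrm d\phi\le\ve$. Choose $\xi>0$ such that $|g(x)-g(y)|\le\ve$ whenever $\rho(x,y)\le\xi$. By separability, there are disjoint Borel sets $U_1,\ldots,U_M$ of diameter at most $\xi$ whose union $U$ satisfies $\phi(U)\ge1-\ve$.

Two matched edges longer than $\xi$ cannot join the same pair of cells, since re-pairing their endpoints within the cells would shorten the matching. So at most $M^2+\#\{i:Z_i\notin U\}$ edges are longer than $\xi$. Writing $i^*$ for the partner of $i$, we get
\[
\sum_i|w_t(Z_{i^*})-w_t(Z_i)|\le2\sum_i|g-w_t|(Z_i)+\ve N+2M^2+2\#\{i:Z_i\notin U\}.
\]
Given the points and the matching, $a_{st}$ is a sum of $N/2$ independent indicators, with mean $\sum_iw_s(Z_i)w_t(Z_{i^*})$. Apply Hoeffding's inequality to this sum, to the two i.i.d.\ sums on the right of the display, and to $\sum_iw_s(Z_i)w_t(Z_i)$. For large $N$, this gives $|a_{st}/N-\int w_sw_t\,\mathrm d\phi|\le12\ve$, except with exponentially small probability. The limit follows.

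Under $H_1$, some $w_s$ is not $\phi$-almost everywhere constant. Since $\sum_sw_s=1$ and $\int w_s\,\mathrm d\phi=p_s$,
\[
\sum_{s<t}\int w_sw_t\,\mathrm d\phi=\frac12\Big(1-\sum_s\int w_s^2\,\mathrm d\phi\Big)<\frac12\Big(1-\sum_sp_s^2\Big)=\sum_{s<t}p_sp_t.
\]
By \eqref{eq:null} and \eqref{eq:Slower}, $S_{K,N}\to\infty$ in probability. \qed

\subsection{Proof of Theorem \ref{thm:finite}}\label{app:finite}
Take $k=4m$, and carry out only the first step of Section \ref{app:limit}, with $\ve_0=\eta^2/4$. Let $\Lambda$ be the finite support of $\sigma_1$, and call its elements {\it types}. By Proposition \ref{ppn:halving}(ii), each of $P_1$ and $Q_1$ gives mass at most $\eta^2/4$ to the complement of $V_1$.

We realize $\Lambda\times[M]$ as a subset of $\R^d$ in such a way that distinct points $(y,i)$ and $(y',i')$ are at distance $\Psi(\rho_1(y,y'))$, for a strictly increasing function $\Psi$.
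\begin{itemize}
\item {\it Euclidean distance.} Let $M=\lfloor d/|\Lambda|\rfloor$. Let $A$ be the matrix indexed by $\Lambda\times[M]$ with zero diagonal and off-diagonal entries $\rho_1(y,y')$. For large $b$, the matrix $b\,\mathrm I-A/2$ is positive definite, so it is the Gram matrix of a set of vectors in $\R^d$. These vectors have the required property, with $\Psi(u)=\sqrt{2b+u}$.
\item {\it Maximum distance.} Let $M=2^{d-|\Lambda|}$. Setting the diagonal of $\rho_1$ to zero makes $\Lambda$ a metric space. It embeds isometrically in $\R^{|\Lambda|}$ by sending each point to its vector of distances. Identify $[M]$ with $\{0,r_1\}^{d-|\Lambda|}$ in the remaining coordinates. Since $\rho_1\ge r_1$, the required property holds with $\Psi(u)=u$.
\end{itemize}
Let $P$ and $Q$ be the products of $P_1$ and $Q_1$, respectively, with the uniform distribution on $[M]$.

For (b), note that all $N$ observations are distinct, except with probability at most $N^2/(2M)$. When they are distinct, their distances are obtained by applying $\Psi$ to the $\rho_1$-array of their types. Hence $\beta_N(\cH_m)$ exceeds the corresponding quantity for $(\rho_1,P_1,Q_1)$ by at most $N^2/M$. The latter quantity does not depend on $d$. It tends to zero by Lemma \ref{lem:beta}, because $\Lambda$ is finite. This proves (b), for large $N_0$ and $d_0$ and small $c$.

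For (a), observations of the same type are at distance at most $\Psi(r_1)$. By Proposition \ref{ppn:halving}(iii), observations of two different types in $V_1$ are at a strictly larger distance. By re-pairing, at most one matched edge joins any two given different types in $V_1$. The supports of $P_1$ and $Q_1$ are disjoint, so
\[
a_{12}\le|V_1|^2+\#\{i:\text{the type of }Z_i\text{ is not in }V_1\}.
\]
By Hoeffding's inequality, the right side is at most $|V_1|^2+\eta^2N/2$, except with probability $e^{-\eta^4N/8}$. On the other hand, $\E_{H_0}a_{12}\ge\eta^2N$. By \eqref{eq:null} and \eqref{eq:Slower}, $S_{K,N}\to\infty$ in probability, uniformly in $d$ and in the class sizes. Enlarging $N_0$ gives (a). \qed

\end{document}
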